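\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lm}[tm]{Lemma}
\newtheorem{pr}[tm]{Proposition}
\newtheorem{cor}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[tm]{Definition}
\newtheorem{assn}[tm]{Assumption}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vel}{v_{\mathrm{EL}}}
\newcommand{\dvel}{\dot v_{\mathrm{EL}}}
\newcommand{\ve}{\varepsilon}

\title{Approaching a traffic light with an arbitrary waiting time\\ and speed-dependent acceleration and braking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A driver sees a red light that will turn green at a random time, and wants to minimise the expected delay. Bal\'azs, Crane and Tallis classified the phases of the optimal approach for constant acceleration and braking limits, when the waiting time has a non-increasing density satisfying a sign condition. They found the approach explicitly for Uniform and Exponential waiting times. We show that their five kinds of motion suffice for every waiting time distribution and all continuous speed-dependent limits. For every bounded non-increasing density, and a class of limits that includes constant ones and quadratic air drag, we give a formula for the unique optimal trajectory. It can have any number of braking phases, even infinitely many. We also show that the sudden switch to full braking, which they found in the Exponential case, persists for general smooth densities and speed-dependent limits, apart from a degenerate tangency. The formula comes from slicing their tank of liquid along curves of full braking and optimising each slice separately.
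\end{abstract}

\medskip\noindent
\textbf{MSC2020 subject classification:} 49K30, 49K45.

\section{Introduction}

\subsection{The problem}

You are driving at speed $v_0$ when a red light comes into view at distance $d$. It will turn green after a random time $T$, whose law you know, and will then stay green. You may not pass it on red, reverse, or exceed the speed limit $m$. At speed $c$ your car can accelerate at any rate up to $\alpha(c)$ and brake at any rate up to $\beta(c)$. Your destination is far enough beyond the light for you to reach speed $m$ from a standing start.
\begin{quote}
Which velocity profile, followed for as long as the light is red, gives the earliest expected arrival?
\end{quote}
We distinguish three levels of generality.
\begin{enumerate}
\item $T$ is Uniform or Exponential.
\item $T$ has a bounded non-increasing density. We call this the \emph{renewal case}, since the residual time of a stationary renewal process has such a density.
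\item $T$ is arbitrary. For example, you may know roughly when the light will change, or that it can only change at certain instants.
\end{enumerate}

Bal\'azs, Crane and Tallis \cite{BCT} studied the problem for constant $\alpha$ and $\beta$, and solved case 1. Their main structural result \cite[Theorem 4.3]{BCT} concerns case 2 with $\Eb T<\infty$. It assumes a \emph{sign condition}: once an Euler--Lagrange curve of the problem falls too steeply for the brakes, it remains too steep. The conclusion is that an optimal trajectory is built from full acceleration, full braking, cruising at the speed limit, standing still and following an Euler--Lagrange curve, and that its moving phases come in one of seventeen orders. They leave aside the case where the sign condition fails. They also leave open whether the abrupt onset of full braking, which they discovered for Exponential $T$, survives in more realistic models, such as those with speed-dependent rates.

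\subsection{The solution}

Following \cite{BCT}, picture the region under the graph of the velocity as a liquid of volume $d$. It lies in a tank whose walls are the slowest and the fastest possible trajectories. The cost is the integral of a pressure over the liquid, and the Euler--Lagrange curves are the isobars. We prove two main results about this picture.

Theorem~\ref{tm:structure} describes the surface of the liquid.
\begin{itemize}
\item For every law of $T$ and all continuous positive rates, an optimal trajectory performs one of the same five motions at almost every time, and uses only one Euler--Lagrange curve.
\item For smooth data (Assumption~\ref{ass:smooth}) there are at most $7(n+1)$ phases, where $n$ counts the times at which that curve meets a speed or slope constraint. The density need not be monotone.
\item For such data the acceleration jumps at every switch between the Euler--Lagrange curve and full braking or full acceleration, unless the slope of the curve touches its limit there without crossing it.
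\end{itemize}
For unequal constant rates and a smooth positive density, it follows that for almost every $d$ there are finitely many phases and every switch is a jump (Corollary~\ref{cor:generic}).

Theorem~\ref{tm:formula} gives the surface explicitly in the renewal case, for a class of rates that includes all constant ones. The recipe is as follows.
\begin{quote}
Cut the tank into curves of full braking. Fill each curve from the bottom, up to the point at which the accumulated pressure is least. Adjust the additive constant in the pressure until the total volume is $d$.
\end{quote}
The car brakes fully along the curves on which there is a tie. No sign condition, smoothness or finite mean is needed. So for the model of \cite{BCT} this solves all of case 2, including the switching times. Without the sign condition, no finite list of orders is possible (Proposition~\ref{pr:many}).

Sections~\ref{sc:action} and~\ref{sc:exists} set up the action and treat existence and uniqueness. The two theorems are proved in Sections~\ref{sc:find} and~\ref{sc:renewal}. In Section~\ref{sc:exp} we find the critical speeds of the Exponential case for speed-dependent rates.

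\subsection{What the model leaves out}

We impose no bound on the jerk and allow no reaction time. Energy is not part of the main objective, but Corollary~\ref{cor:energy} adds the cost of acceleration proposed in \cite[Section 1.3]{BCT}, for a driver who starts at the speed limit.

\subsection{Analysis of the general case}

Throughout, $\alpha,\beta:[0,m]\to(0,\infty)$ are continuous and $T$ takes values in $[0,\infty)$. Let $F$ be its distribution function, let $G=1-F$, and write $f=F'$ where the derivative exists. Let $q=\sup\{t:G(t)>0\}$, which we assume is positive. Put $I=[0,q]$ if $q<\infty$, and $I=[0,\infty)$ otherwise. Define
\[
A(c)=\int_0^c\frac{\di y}{\alpha(y)},\qquad B(c)=\int_0^c\frac{\di y}{\beta(y)},\qquad
g(c)=\frac{m-c}{\alpha(c)},\qquad h(c)=\int_c^m g(y)\di y .
\]
We extend $A^{-1}$ and $B^{-1}$ to $\mathbb R$ by the constant values $0$ and $m$.

A \emph{trajectory} is a Lipschitz function $v:I\to[0,m]$ with $v(0)=v_0$ and $-\beta(v)\le\dot v\le\alpha(v)$ almost everywhere. The slope constraints are equivalent to requiring that
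\begin{equation}\label{eq:mono}
t-A(v(t))\quad\text{and}\quad t+B(v(t))\quad\text{are non-decreasing.}
\end{equation}
Hence pointwise maxima, minima and limits of trajectories are trajectories. The slowest and the fastest are
\[
v^-(t)=B^{-1}(B(v_0)-t),\qquad v^+(t)=A^{-1}(A(v_0)+t).
\]
Put $x(t)=\int_0^tv$ and $X(v)=\int_0^qv$. A trajectory is \emph{legal} if $X(v)\le d$. To exclude trivial cases we assume that
\[
d_-:=X(v^-)<d<X(v^+)=:d_+ .
\]

When the light changes, the car accelerates fully to speed $m$. If it is then at position $x$ with speed $c$, and the destination is at position $D$, the rest of the journey takes time
\[
\int_c^m\frac{\di y}{\alpha(y)}+\frac1m\Bigl(D-x-\int_c^m\frac{y\di y}{\alpha(y)}\Bigr)=\frac{D-x+h(c)}m .
\]
We minimise the expectation of this quantity. That is the original problem when $\Eb T<\infty$, and it still makes sense when $\Eb T=\infty$.

\subsection{Related work}

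The closest work is \cite{BCT}. We take from it the model, the pressure interpretation, the perturbation by tents, and the idea of a pressure level separating the times at which a trajectory can be raised from those at which it can be lowered. As reported there, the problem with unlimited braking was posed on MathOverflow by P\'alv\"olgyi, and Carneiro found Euler--Lagrange curves in an answer. Dynamic programming has been used to treat uncertain signals numerically, with other objectives; see Typaldos and Papageorgiou \cite{TP} and Gaspard and Vladimirsky \cite{GV}.

By \eqref{eq:mono}, the braking limit is a monotonicity constraint. The braking phases are therefore relatives of the ironed intervals of Myerson \cite{My} and Toikka \cite{To}. Solving a monotone problem one level at a time is familiar from the inverse process of isotonic estimation (see \cite{DL}) and from N\"oldeke and Samuelson \cite{NS}. Our comparisons of minimisers are of the kind introduced by Topkis \cite{Tp}. The extra difficulty here is that there is a second slope constraint, and that the walls of the tank cut the slices at varying heights. Lemma~\ref{lm:key} deals with both.

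In the language of optimal control, Euler--Lagrange phases are singular arcs. Discontinuity of the control at the end of such an arc is a classical theme, and Theorem~\ref{tm:structure}(d) is in the spirit of the junction conditions of McDanell and Powers \cite{MP}. Our proof is direct and needs only one derivative of the density. None of the cited results is assumed below.

\section{Action integral and Euler--Lagrange curves}\label{sc:action}

A legal trajectory is \emph{optimal} if, among legal trajectories, it minimises the action
\begin{equation}\label{eq:S}
S(v)=\Eb\bigl[h(v(T))-x(T)\bigr]=\int_I h(v)\di F-\int_0^qGv\di t .
\end{equation}
For a multiplier $p$, put $S_p=S+pX$. We consider it on all trajectories with $X<\infty$. The \emph{pressure} is
\[
P_p(t,c)=p-G(t)-g(c)f(t).
\]
For constant rates this is the pressure of \cite{BCT}, up to a factor $\alpha$ and an additive constant. If $T$ has a density, then
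\begin{equation}\label{eq:pressure}
S_p(v)=h(0)+\int_0^q\int_0^{v(t)}P_p(t,c)\di c\di t .
\end{equation}
The set $\{P_p=0\}$ is the \emph{Euler--Lagrange curve} of level $p$. Given $p$, a \emph{phase} of $v$ is a time interval of positive length on which one of the following holds almost everywhere:
\begin{equation}\label{eq:five}
\dot v=\alpha(v),\qquad \dot v=-\beta(v),\qquad v=m,\qquad v=0,\qquad P_p(t,v(t))=0 .
\end{equation}
We label these phases $\alpha$, $\beta$, $m$, $0$ and EL. Some of our statements use the following hypothesis.

\begin{assn}\label{ass:smooth}
$T$ has a density that is positive and $C^1$ on $(0,q)$, and $g$ is $C^1$ with $g'<0$ on $[0,m]$.
\end{assn}

The condition on $g$ holds for every concave $C^1$ function $\alpha$, since then $-\alpha^2g'=\alpha+(m-c)\alpha'\ge\alpha(m)$. Nothing is required of $\beta$. Under the assumption, extend $g$ linearly to a $C^1$ function on $\mathbb R$ and put
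\[
\vel(t)=g^{-1}\Bigl(\frac{p-G(t)}{f(t)}\Bigr).
\]
This function is $C^1$, and $P_p(t,c)$ has the sign of $c-\vel(t)$. We call $t\in(0,q)$ \emph{critical} if $\vel(t)\in\{0,m\}$, or if $0<\vel(t)<m$ and $\dvel(t)$ equals $\alpha(\vel(t))$ or $-\beta(\vel(t))$. We also allow $p=\infty$, in which case $P_p=\infty$, $\vel=-\infty$ and no time is critical.

\section{Existence and uniqueness of an optimal velocity profile}\label{sc:exists}

\begin{pr}\label{pr:exists}
An optimal trajectory exists, and every optimal trajectory has $X(v)=d$.
\end{pr}
\begin{proof}
By the Arzel\`a--Ascoli theorem, a minimising sequence has a subsequence converging locally uniformly to a trajectory. The limit is legal by Fatou's lemma. The variables $h(v(T))-x(T)$ are uniformly bounded and converge pointwise, so the limit is optimal.

Suppose $X(v)<d$. Let $w_s$ follow $v^+$ until time $s$ and then brake fully to rest. The quantity $X(\max(v,w_s))$ is continuous in $s$, equals $X(v)$ at $s=0$, and tends to $d_+$ as $s\to q$. So it equals $d$ for some $s$. Since $h$ is decreasing and $G>0$ on $[0,q)$, this larger trajectory has strictly smaller action.
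\end{proof}

\begin{pr}\label{pr:concave}
Let $\alpha$ and $\beta$ be concave, and let $T$ be arbitrary. For each $d$ there is a $p>0$ such that every optimal trajectory minimises $S_p$. On the support of $T$, the optimal trajectory is unique and is non-decreasing in $d$.
\end{pr}
\begin{proof}
The trajectories form a convex set. The function
\[
\frac1{g(c)}=\frac{\alpha(c)-\alpha(m)}{m-c}+\frac{\alpha(m)}{m-c}
\]
is strictly increasing, so $h$ is strictly convex and $S$ is convex. The optimal value $V(d)$ is therefore convex on $[d_-,\infty)$. It is strictly decreasing on $[d_-,d_+)$ by Proposition~\ref{pr:exists}, so it has a subgradient $-p<0$ at $d$. The inequality $S(w)\ge V(d)-p(X(w)-d)$ shows that optimal trajectories minimise $S_p$. By strict convexity of $h$, two minimisers of $S_p$ agree almost surely at time $T$. By continuity they agree on the support.

Let $v,v'$ be optimal for distances $d<d'$. Their multipliers satisfy $p\ge p'$. If $p=p'$, they agree on the support. If $p>p'$, the identity
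\[
S_p(\min(v,v'))+S_{p'}(\max(v,v'))=S_p(v)+S_{p'}(v')-(p-p')\int_0^q(v-v')_+\di t
\]
forces $v\le v'$.
\end{proof}

\section{Finding an optimal trajectory}\label{sc:find}

\subsection{Pressure and tents}

Let $v$ be a trajectory with $X(v)<\infty$. Its \emph{upper} and \emph{lower tents} on $[s,t]$ are
\begin{align*}
\tau^+(r)&=\min\bigl\{A^{-1}(A(v(s))+r-s),\ B^{-1}(B(v(t))+t-r)\bigr\},\\
\tau^-(r)&=\max\bigl\{B^{-1}(B(v(s))-r+s),\ A^{-1}(A(v(t))-t+r)\bigr\}.
\end{align*}
By \eqref{eq:mono}, these are the largest and smallest functions on $[s,t]$ that obey the speed and slope constraints and agree with $v$ at both ends. The upper tent has phases $\alpha\leadsto m\leadsto\beta$ and the lower tent has phases $\beta\leadsto0\leadsto\alpha$, some of which may be absent.

\begin{df}
A time $t\in(0,q)$ is \emph{raisable} if the upper tent on $[t-\ve,t+\ve]$ differs from $v$ for all small $\ve>0$. It is \emph{lowerable} if the same holds for the lower tent. It is \emph{free} if $F$ and $v$ are differentiable at $t$, with $0<v<m$ and $-\beta(v)<\dot v<\alpha(v)$ there. It is \emph{regular} if it is free or $F$ is $C^1$ near $t$.
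\end{df}

Suppose an open interval contains no raisable time. Then the phases of $v$ come in the order $\alpha\leadsto m\leadsto\beta$ near each of its points, and hence on the whole interval. If the interval is bounded, $v$ equals its upper tent there. The corresponding statement holds for lowerable times.

\begin{lm}\label{lm:expand}
Free times are both raisable and lowerable. Let $t$ be regular and raisable, and let $v+\Delta_\ve$ be obtained by inserting the upper tent on $[t-\ve,t+\ve]$. Then $\int\Delta_\ve$ is continuous in $\ve$ and tends to $0$ with $\ve$. For every real $p$,
\[
S_p(v+\Delta_\ve)-S_p(v)=\bigl(P_p(t,v(t))+o(1)\bigr)\int\Delta_\ve(r)\di r\qquad(\ve\to0).
\]
The same holds for lower tents at regular lowerable times.
\end{lm}
\begin{proof}
At a free time, either tent has
\[
|\Delta_\ve(t)|=\ve\min\{\alpha(v)-\dot v,\ \beta(v)+\dot v\}+o(\ve).
\]
This proves the first claim. Since the functions $\Delta_\ve$ have one sign and are uniformly Lipschitz, it also shows that $|\int\Delta_\ve|$ is at least a positive constant times $\ve^2$ at a free time. Continuity in $\ve$ is clear from the formulas for the tents.

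As $\Delta_\ve$ has one sign, $g$ is continuous and $G$ is continuous at $t$, equation \eqref{eq:S} gives
\[
S_p(v+\Delta_\ve)-S_p(v)=-\bigl(g(v(t))+o(1)\bigr)\int\Delta_\ve\di F+\bigl(p-G(t)+o(1)\bigr)\int\Delta_\ve\di r .
\]
It remains to show that $\int\Delta_\ve\di F=(f(t)+o(1))\int\Delta_\ve\di r$. This is immediate if $F$ is $C^1$ near $t$. At a free time, integration by parts gives
\[
\int\Delta_\ve\di F-f(t)\int\Delta_\ve\di r=-\int\dot\Delta_\ve(r)\bigl(F(r)-F(t)-f(t)(r-t)\bigr)\di r=o(\ve^2).\qedhere
\]
\end{proof}

We call $p\in[0,\infty]$ a \emph{level} of $v$ if $P_p(t,v(t))\ge0$ at all regular raisable times, and $P_p(t,v(t))\le0$ at all regular lowerable times.

\begin{lm}\label{lm:level}
Every optimal trajectory has a level. If $v$ minimises $S_p$ for some $p\ge0$, then $p$ is a level of $v$.
\end{lm}
\begin{proof}
The second claim follows at once from Lemma~\ref{lm:expand}. For the first, put $Q(t)=G(t)+g(v(t))f(t)$. Let $s\ne t$ be regular, with $s$ raisable and $t$ lowerable. Insert an upper tent at $s$ and a lower tent at $t$, each changing the area by the same small amount $\rho$. This preserves $X$ and changes $S$ by $(Q(t)-Q(s)+o(1))\rho$. Hence $Q(s)\le Q(t)$, which is also true when $s=t$. So the infimum of $Q$ over the regular lowerable times is a level.
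\end{proof}

\subsection{Elements of the optimal trajectory}

We say that a function \emph{changes sign} at $t_1$ if, near $t_1$, it is strictly positive on one side and strictly negative on the other.

\begin{tm}\label{tm:structure}
Let $T$ have any law and let $\alpha,\beta$ be any continuous positive rates. Let $v$ be an optimal trajectory and let $p$ be a level of $v$.
\begin{enumerate}[label=(\alph*)]
\item At almost every time, one of the five relations \eqref{eq:five} holds.
\item If $T$ has a non-increasing density and $g$ is non-increasing, then $v$ follows $v^+$ up to some time, possibly $0$, and is non-increasing afterwards.
\item If Assumption~\ref{ass:smooth} holds and there are $n<\infty$ critical times, then $v$ consists of at most $7(n+1)$ phases.
\item Let Assumption~\ref{ass:smooth} hold, and let an EL phase and a $\beta$ phase meet, in either order, at time $t_1$. Then $\dot v$ jumps at $t_1$, unless $\dvel+\beta(\vel)$ vanishes at $t_1$ without changing sign. The same holds for $\alpha$ phases, with $\alpha(\vel)-\dvel$ in place of $\dvel+\beta(\vel)$.
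\end{enumerate}
\end{tm}

\begin{proof}
(a) Almost every time either satisfies one of the first four relations or is free. A free time is regular, raisable and lowerable, so it satisfies the fifth.

\smallskip
(b) If the claim fails, there are times $s<t$ and a speed $c$ with $v(s)<c<\min\{v^+(s),v(t)\}$. Choose $r\in(s,t)$ with $v(r)=c$. For $c_1\le c\le c_2$, replace $v$ by $\max\{v,\min(v^+,c_1)\}$ before time $r$, and by $\min(v,c_2)$ after it. The result is a trajectory.

The area added is continuous in $c_1$, zero at $c_1=0$ and positive at $c_1=c$. The area removed is continuous in $c_2$, zero at $c_2=m$ and positive at $c_2=c$. So we can make the two areas equal and positive. The added region lies below and to the left of $(r,c)$, and the removed region lies above and to the right. The pressure $P_0$ is strictly increasing in time and non-decreasing in speed. By \eqref{eq:pressure} the action has decreased, a contradiction.

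\smallskip
(c) All times in $(0,q)$ are now regular. Thus no time with $v<\vel$ is raisable, and no time with $v>\vel$ is lowerable. Let $C=\{t\in(0,q):v(t)=\vel(t)\}$. Each component of $(0,q)\setminus C$ then carries at most three phases.

The critical times cut $(0,q)$ into $n+1$ open intervals. Let $J$ be one that meets $C$. Then $0<\vel<m$ on $J$, and one of the following holds throughout $J$.
\begin{itemize}
\item $\dvel>\alpha(\vel)$. Then $A(\vel)-A(v)$ is strictly increasing, so $C\cap J$ is a point.
\item $\dvel<-\beta(\vel)$. Then $B(\vel)-B(v)$ is strictly decreasing, so $C\cap J$ is a point.
\item $\vel$ obeys the slope constraints. Suppose $v=\vel$ at two times of $J$ and $v<\vel$ between them. Then $v$ is its own upper tent there, so $v\ge\vel$, which is absurd. The case $v>\vel$ is excluded in the same way. So $C\cap J$ is an interval.
\end{itemize}
Hence $C$ is a union of at most $n+1$ intervals and $n$ points, and its complement has at most $2n+2$ components. This gives at most $(n+1)+3(2n+2)$ phases.

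\smallskip
(d) Consider first a switch $\mathrm{EL}\leadsto\beta$, and put $\chi=\dvel+\beta(\vel)$. Suppose $\dot v$ does not jump. Then $\chi(t_1)=0$, and $0<v(t_1)<m$ because $\dot v(t_1)\ne0$. Suppose also that $\chi$ changes sign. Since $\chi\ge0$ during the EL phase, $\chi$ is positive just before $t_1$ and negative just after. The times just before $t_1$ are therefore free. Fix one of them, $t_0$.

Just after $t_1$, the derivative of $B(v)-B(\vel)$ is $-\chi/\beta(\vel)>0$. So there is a $\delta>0$ such that, on $(t_1,t_1+\delta]$, the car brakes fully and $P_p(t,v(t))>0$.

Replace $v$ by its lower tent $\tau^-$ on $[t_1-\ve,t_1+\delta]$. Let $\rho$ be the increase of $t+B(v(t))$ over $[t_1-\ve,t_1]$. It is positive and tends to $0$ with $\ve$. On the whole tent,
\[
0\le B(v)-B(\tau^-)\le\rho,
\]
and for small $\ve$ the upper bound is attained throughout $[t_1,t_1+\delta/2]$. The removed region thus has area $O(\rho)$. The pressure on it is at least $-o(1)$, since the pressure on its upper boundary is non-negative. Its part over $[t_1+\delta/4,t_1+\delta/2]$ has area at least $\rho\delta\min\beta/4$, and there the pressure is bounded below by a positive constant. So $S_p$ falls by at least a positive constant times $\rho$.

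Now restore the lost area with an upper tent at $t_0$. By Lemma~\ref{lm:expand} this changes $S_p$ by $o(\rho)$. We have kept $X$ fixed and decreased $S$, a contradiction.

The other three switches are handled by the same estimate, with $t_0$ on the EL side and the opposite tent at $t_0$. In each case $\rho$ is the increase of the listed function over the part of the tent that has length $\ve$.
\[
\begin{array}{c|c|c|c}
\text{switch}&\text{sign of $P_p$ off the EL phase}&\text{tent}&\text{function}\\\hline
\beta\leadsto\mathrm{EL}&-&\text{upper, on }[t_1-\delta,t_1+\ve]&t+B(v)\\
\mathrm{EL}\leadsto\alpha&-&\text{upper, on }[t_1-\ve,t_1+\delta]&t-A(v)\\
\alpha\leadsto\mathrm{EL}&+&\text{lower, on }[t_1-\delta,t_1+\ve]&t-A(v)
\end{array}
\]
In every row, liquid is added where the pressure is negative or removed where it is positive, so we reach the same contradiction.
\end{proof}

For unequal constant rates, the exceptions in (c) and (d) affect only a null set of distances.

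\begin{cor}\label{cor:generic}
Let $\alpha\ne\beta$ be constants. Let $T$ have a density that is positive and $C^2$ on $I$, and that tends to $0$ at infinity if $q=\infty$. For almost every $d$, the unique optimal trajectory has finitely many phases, and its acceleration jumps at every change of phase.
\end{cor}
\begin{proof}
By Proposition~\ref{pr:concave}, the optimal trajectory is unique and minimises $S_p$ for some $p>0$. This $p$ is a level. We have $\vel=m-\alpha(p-G)/f$, so
\[
\vel-m=\frac\alpha f\,(G-p),\qquad \vel=\frac\alpha f\Bigl(G+\frac{mf}\alpha-p\Bigr).
\]
For $k\in\{\alpha,-\beta\}$ we have $\dvel=-\alpha\ne k$ where $f'=0$, and elsewhere
\[
\dvel-k=-\frac{\alpha f'}{f^2}\Bigl(G+\frac{(k+\alpha)f^2}{\alpha f'}-p\Bigr).
\]
By Sard's theorem for $C^1$ functions of one variable, there is a null set $N$ such that for $p\notin N$ all zeros of these four functions are simple. In particular, each compact subinterval of $I$ contains finitely many of them.

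Fix $p_0>0$ and consider multipliers $p\ge p_0$. If $q=\infty$, there is a $t^*$, depending on $p_0$ but not on $p$, beyond which $\vel<0$. No later time is critical or lowerable. Since an $\alpha$ phase cannot last forever, $v=0$ after time $t^*+m/\beta$. So, whether or not $q$ is finite, one compact interval $J\subseteq I$ contains all the critical times and all the motion. For $p\notin N$, Theorem~\ref{tm:structure}(c) gives finitely many phases. Part (d) gives a jump between EL and $\alpha$ or $\beta$. Simplicity of the zeros gives a jump between EL and $0$ or $m$. The remaining switches are obviously jumps.

It remains to pass from $p$ to $d$. Let $v,v'$ be optimal for $d,d'$, with multipliers $p,p'\ge p_0$. Since $v$ minimises the quadratic functional $S_p$ over a convex set,
\[
S_p(v')\ge S_p(v)+\frac1{2\alpha}\int f(v-v')^2\di t .
\]
Adding the symmetric inequality and using the Cauchy--Schwarz inequality, we get
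\[
(d-d')^2\le\int_J\frac{\di t}f\int f(v-v')^2\di t\le\alpha\,|p-p'|\,|d-d'|\int_J\frac{\di t}f .
\]
So $d$ is a Lipschitz function of its multiplier on $[p_0,\infty)$. The distances with multiplier in $N\cap[p_0,\infty)$ thus form a null set. Let $p_0\to0$ along a sequence.
\end{proof}

\section{The renewal case}\label{sc:renewal}

In this section $T$ has a bounded non-increasing density $f$, which may be discontinuous. Then $P_p(t,c)$ is strictly increasing in $t\in(0,q)$.

\begin{assn}\label{ass:rates}
Either $v_0=m$ and $q=\infty$, or all of the following hold:
\begin{enumerate}[label=(\roman*)]
\item $g$ is strictly decreasing;
\item if $v_0<m$, then $\alpha\beta/(\alpha+\beta)\le\min\beta$ on $[0,m]$;
\item if $q<\infty$, then $\beta$ is non-decreasing.
\end{enumerate}
\end{assn}

All constant rates satisfy this. So do the rates $\alpha(c)=\alpha_0-kc^2$ and $\beta(c)=\beta_0+kc^2$ of a car with air drag, provided that $0\le km^2<\alpha_0\le\beta_0$.

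\subsection{Slicing the tank}

The \emph{tank} is the set $\{(t,c):0<t<q,\ v^-(t)<c<v^+(t)\}$. The curves of full braking are
\[
\Gamma_\eta=\{(t,c):t+B(c)=\eta\}.
\]
Put $\eta_0=B(v_0)$ and $\eta_1=q+B(v^+(q))$, with $\eta_1=\infty$ if $q=\infty$. The curve $\Gamma_\eta$ meets the tank exactly when $\eta_0<\eta<\eta_1$. It does so at the speeds $l(\eta)<c<u(\eta)$, where $u(\eta)$ is the speed at which it crosses the graph of $v^+$, and $l(\eta)=B^{-1}(\eta-q)$. When $q=\infty$ we have $l=0$. Both $l$ and $u$ are continuous and non-decreasing. While $u<m$ we have $\eta=A(u)-A(v_0)+B(u)$, and so
\begin{equation}\label{eq:uprime}
u'=\frac{\alpha(u)\beta(u)}{\alpha(u)+\beta(u)} .
\end{equation}

For $p>0$ define
\begin{equation}\label{eq:formula}
\Pi_p(\eta,c)=\int_{l(\eta)}^cP_p\bigl(\eta-B(y),y\bigr)\di y,\qquad
c_p(\eta)=\min\ \operatorname*{arg\,min}_{l(\eta)\le c\le u(\eta)}\Pi_p(\eta,c).
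\end{equation}
Starting from $(0,v_0)$, trace the points
\begin{equation}\label{eq:curve}
(t,v)=\bigl(\eta-B(c_p(\eta)),\ c_p(\eta)\bigr)
\end{equation}
as $\eta$ increases, until $c_p$ first reaches $l$. Bridge each jump, including any at the start or the end, by the corresponding arc of $\Gamma_\eta$. If the curve ends at speed $0$, continue it at speed $0$.

\begin{tm}\label{tm:formula}
Let $T$ have a bounded non-increasing density, and let Assumption~\ref{ass:rates} hold.
\begin{enumerate}[label=(\alph*)]
\item For each $p>0$, the curve \eqref{eq:curve} is the graph of a trajectory $v_p$, which follows $v^+$ and is then non-increasing. It is the unique minimiser of $S_p$.
\item For each $d\in(d_-,d_+)$ there is a $p>0$ with $X(v_p)=d$, and this $v_p$ is the unique optimal trajectory. It is pointwise non-decreasing in $d$.
\item Every maximal $\beta$ phase $[s,s']$ of $v_p$ with $s>0$ is balanced, in the sense that
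\begin{equation}\label{eq:balance}
\int_s^rP_p(t,v_p(t))\,\beta(v_p(t))\di t\le0\quad\text{for }s\le r\le s',\quad\text{with equality at }r=s' .
\end{equation}
\end{enumerate}
\end{tm}

The slices in \eqref{eq:formula} are optimised independently, so we must show that they fit together. The danger is an upward jump of $c_p$. As $\eta$ grows, a slice may gain negative pressure at its top and lose positive pressure at its bottom, and both changes favour a higher minimiser. The next lemma rules this out.

\begin{lm}\label{lm:key}
Let $\eta<\eta'$, and let $c$ and $c'$ be any minimisers in \eqref{eq:formula} at $\eta$ and $\eta'$ respectively. If $c<u(\eta)$, then $c'\le\max\{c,l(\eta')\}$.
\end{lm}
\begin{proof}
Write $\phi(y)=P_p(\eta-B(y),y)$ and $\tilde\phi(y)=P_p(\eta'-B(y),y)$. Put $b=\max\{c,l(\eta')\}$ and suppose that $c'>b$. Define
\[
\delta_1=b-c,\qquad\delta_2=\max\{\delta_1,\ c'-u(\eta)\},\qquad y_1=c'-\delta_2 .
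\]
Then $c<y_1\le u(\eta)$. Minimality of $c$ gives $\int_c^{y_1}\phi\ge0$, so $\phi(y_0)\ge0$ for some $y_0\in(c,y_1)$.

We claim that
\begin{equation}\label{eq:shift}
B(y+\delta)-B(y)\le\eta'-\eta\qquad\text{for }c<y<y_1,\quad\delta_1\le\delta\le\delta_2 .
\end{equation}
This is trivial if $\delta_2=0$. If $\delta_2>\delta_1$, then $u(\eta)<m$ and so $v_0<m$. By \eqref{eq:uprime} and (ii),
\[
\delta\le u(\eta')-u(\eta)\le(\eta'-\eta)\min\beta,
\]
which gives \eqref{eq:shift}. If $\delta_2=\delta_1>0$, then $b=l(\eta')>0$, so $q<\infty$ and $B(b)=\eta'-q$. Also $B(c)\ge\eta-q$. By (iii) $B$ is concave, so $B(y+\delta_1)-B(y)\le B(b)-B(c)\le\eta'-\eta$. This proves the claim.

By \eqref{eq:shift}, the point of $\Gamma_{\eta'}$ at speed $y+\delta$ is no earlier than the point of $\Gamma_\eta$ at speed $y$. It is strictly later if $\delta=0$. If $\delta>0$, then $v_0<m$ or $q<\infty$, so (i) applies and the pressure is strictly increasing in speed. In both cases $\tilde\phi(y+\delta)>\phi(y)$. Splitting $[b,c']$ at $y_0+\delta_1$ and $y_0+\delta_2$, we obtain
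\begin{align*}
\int_b^{c'}\tilde\phi
&=\int_c^{y_0}\tilde\phi(y+\delta_1)\di y+\int_{\delta_1}^{\delta_2}\tilde\phi(y_0+\delta)\di\delta+\int_{y_0}^{y_1}\tilde\phi(y+\delta_2)\di y\\
&>\int_c^{y_1}\phi+(\delta_2-\delta_1)\phi(y_0)\ \ge\ 0 .
\end{align*}
Thus $\Pi_p(\eta',b)<\Pi_p(\eta',c')$, contrary to the choice of $c'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:formula}]
(a) Let $\eta_u=\inf\{\eta:c_p(\eta)<u(\eta)\}$ and $\eta_l=\inf\{\eta:c_p(\eta)=l(\eta)\}$, where an empty infimum means $\eta_1$. Then $\eta_u\le\eta_l$. Also $\eta_l<\infty$, because when $q=\infty$ the pressure is positive at all large times. The definitions and Lemma~\ref{lm:key} give the following description.
\begin{itemize}
\item For $\eta<\eta_u$ the only minimiser is $u(\eta)$.
\item For $\eta>\eta_l$ the only minimiser is $l(\eta)$.
\item For $\eta_u<\eta<\eta'<\eta_l$ we have $l(\eta)<c_p(\eta)<u(\eta)$, and every minimiser at $\eta'$ is at most $c_p(\eta)$.
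\end{itemize}
In the third range, the intervals spanned by the minimisers at different $\eta$ have disjoint interiors. So the minimiser is unique for all but countably many $\eta$.

The curve \eqref{eq:curve} therefore runs along $v^+$ until $\eta_u$. After that its speed is non-increasing and its time coordinate is strictly increasing. It ends at speed $0$ or at time $q$. With the jumps bridged it is continuous, and $t+B(v)=\eta$ is non-decreasing along it. By \eqref{eq:mono} it defines a trajectory $v_p$.

Now let $w$ be any trajectory with $X(w)<\infty$. A point $(t,c)$ of $\Gamma_\eta$ lies strictly below the graph of $w$ exactly when $\eta<t+B(w(t))$. By \eqref{eq:mono}, the speeds of such points in the tank form an interval $(l(\eta),c^w(\eta))$, possibly empty. The map $(\eta,c)\mapsto(\eta-B(c),c)$ preserves area. Hence
\begin{equation}\label{eq:slices}
X(w)=d_-+\int_{\eta_0}^{\eta_1}(c^w-l)\di\eta,\qquad
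S_p(w)=S_p(v^-)+\int_{\eta_0}^{\eta_1}\Pi_p(\eta,c^w(\eta))\di\eta .
\end{equation}
For $w=v_p$ we have $c^w=c_p$ off a countable set, so $v_p$ minimises $S_p$. Any other minimiser also has $c^w=c_p$ almost everywhere. The region under its graph then agrees with that of $v_p$ up to a null set, so the two trajectories coincide.

\smallskip
(b) We have $\Pi_{p'}-\Pi_p=(p'-p)(c-l)$. So $c_p$ is non-increasing in $p$, and hence so is $v_p$. Wherever the minimiser for $p$ is unique, $c_{p'}(\eta)\to c_p(\eta)$ as $p'\to p$. By \eqref{eq:slices} and dominated convergence, with bound $c_{p/2}-l$, the volume $X(v_p)$ is continuous in $p>0$.

For large $p$ the pressure is positive everywhere, so $X(v_p)=d_-$. Since $P_0<0$ in the tank, $c_p\uparrow u$ as $p\downarrow0$, and so $X(v_p)\to d_+$. Thus $X(v_p)=d$ for some $p>0$. For any legal $w\ne v_p$,
\[
S(w)\ge S_p(w)-pd>S_p(v_p)-pd=S(v_p).
\]
Monotonicity in $d$ follows from monotonicity in $p$.

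\smallskip
(c) The phase bridges a jump of $c_p$ at some $\eta>\eta_0$. Since $f$ is bounded and has at most countably many discontinuities, $\Pi_p$ is jointly continuous. So both end speeds $c_p(\eta-)$ and $c_p(\eta+)$ minimise $\Pi_p(\eta,\cdot)$. The integral in \eqref{eq:balance} equals $\Pi_p(\eta,v_p(s))-\Pi_p(\eta,v_p(r))$, and the claim follows.
\end{proof}

\subsection{How many braking phases?}

\begin{cor}\label{cor:count}
Suppose that Assumption~\ref{ass:smooth} also holds. The number of maximal $\beta$ phases of $v_p$ that start at a positive time is at most the number of components of
\[
Z=\{t:0<\vel(t)<m,\ \dvel(t)\le-\beta(\vel(t))\}.
\]
\end{cor}
\begin{proof}
Suppose the interior of such a phase misses $Z$. Then $v_p-\vel$ has negative derivative at each of its zeros there. So it either has no zero, or is first positive and then negative. Both possibilities contradict \eqref{eq:balance}.

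Suppose next that the interiors of two such phases meet the same component of $Z$, at times $t'<t''$. On $[t',t'']$ the trajectory is non-increasing and $0<v_p<m$. By Theorem~\ref{tm:structure}(a), at almost every time of this interval either the car brakes fully or $v_p=\vel$. At almost every time of the second kind, $\dot v_p=\dvel\le-\beta(v_p)$. So the car brakes fully throughout, and the two phases are the same.
\end{proof}

Under the sign condition of \cite{BCT}, the same argument shows that a $\beta$ phase starting at a positive time lasts until the car stops or time $q$ is reached. The motion is then an opening ($\alpha$, $\alpha\leadsto m$, $m$, $\beta$ or nothing), an optional EL phase and an optional $\beta$ phase. These are their seventeen orders. Without the sign condition, the number of phases is unrestricted.

\begin{pr}\label{pr:many}
Let $\alpha<\beta$ be constants and let $v_0=m>4\alpha$. For each $M\in\{1,2,\dots,\infty\}$ there are a bounded non-increasing density on $[0,2]$ and a distance $d$ for which the optimal trajectory has exactly $M$ maximal $\beta$ phases, separated by EL phases.
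\end{pr}
\begin{proof}
Take $\ve_n\ge0$, $n\ge1$, with sum at most $1/2$ and with exactly $M$ of them positive. Let the length $Y$ of a red period equal $t_n=1-2^{-n}$ with probability $\ve_n$, and equal $2$ otherwise. Put $f(t)=\Pb(Y>t)/\Eb Y$.

For $p=1$ the Euler--Lagrange curve is $\vel=m-\alpha F/f$. It starts at $m$, and stays positive because $F/f\le4$. It has slope $-\alpha$, apart from a downward jump of size $j_n\in(0,4\alpha\ve_n]$ at each $t_n$ with $\ve_n>0$. For these $n$, define $x_n,y_n>0$ by
\[
(\beta-\alpha)(x_n+y_n)=j_n,\qquad f(t_n-)\,x_n^2=f(t_n+)\,y_n^2 .
\]
Choose the $\ve_n$ so small that the intervals $J_n=[t_n-x_n,t_n+y_n]$ are disjoint and lie in $(0,1)$. Let $v=\vel$ off these intervals, and interpolate linearly across each of them. By the first equation, $v$ has slope $-\beta$ on $J_n$.

Put $\psi(t)=\int_0^tf\,(v-\vel)$. On $J_n$ the integrand is negative before $t_n$ and positive after, and by the second equation its integral over $J_n$ vanishes. So $\psi\le0$, and $\psi=0$ off the intervals $J_n$. Up to a constant, $S_1(w)=\frac1{2\alpha}\int f(w-\vel)^2$. Hence for every trajectory $w$,
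\[
\alpha\bigl(S_1(w)-S_1(v)\bigr)\ge\int_0^2\dot\psi\,(w-v)\di t=-\sum_n\int_{J_n}\psi\,(\dot w+\beta)\di t\ge0 .
\]
So $v$ minimises $S_1$. By Theorem~\ref{tm:formula} it is the optimal trajectory for $d=X(v)$.
\end{proof}

\subsection{Paying for energy}

Let $\kappa\ge0$, and add to the travel time the cost $\frac\kappa m\int v\max(\dot v,0)\di t$, taken over the whole journey. Thus kinetic energy is paid for, and none is recovered by braking. We require the car to arrive at speed $m$.

\begin{cor}\label{cor:energy}
Let $v_0=m$. If $q<\infty$, suppose that $g(c)+\kappa c$ is strictly decreasing and $\beta$ is non-decreasing. Then the unique optimal approach for the combined cost is given by Theorem~\ref{tm:formula}, with $g(c)+\kappa c$ in place of $g(c)$ in the pressure.
\end{cor}
\begin{proof}
After time $T$, full acceleration minimises both time and energy, and the energy used is $(m^2-v(T)^2)/2$. If we ignore the energy used before $T$, the problem is therefore the original one with $g(c)$ replaced by $g(c)+\kappa c$. The proof of Theorem~\ref{tm:formula} used only that $g$ is continuous, is non-negative and satisfies Assumption~\ref{ass:rates}, so it applies. Since $v_0=m$, the resulting trajectory is non-increasing. The ignored cost, which is always non-negative, vanishes for it.
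\end{proof}

\section{The Exponential case}\label{sc:exp}

Let $T\sim\mathrm{Exp}(\lambda)$. Then $l=0$, and \eqref{eq:formula} becomes
\[
\Pi_p(\eta,c)=pc-e^{-\lambda\eta}K(c),\qquad K(c)=\int_0^c\bigl(1+\lambda g(y)\bigr)e^{\lambda B(y)}\di y .
\]

\begin{cor}
Let Assumption~\ref{ass:rates} hold, and suppose the optimal trajectory has an $m$ phase. Then its maximal $\beta$ phases run through exactly the maximal intervals of speeds on which the least concave majorant of $K$ on $[0,m]$ is affine. In particular, the switching speeds do not depend on $d$ or $v_0$.
\end{cor}
\begin{proof}
During the $m$ phase there is an $\eta^*$ with $c_p(\eta^*)=u(\eta^*)=m$. For $\eta\ge\eta^*$, the speed $c_p(\eta)$ is the smallest point of $[0,m]$ at which a line of slope $pe^{\lambda\eta}$ supports $K$ from above. As the slope increases to infinity, this point moves from $m$ to $0$. It jumps precisely across the affine pieces of the majorant.
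\end{proof}

For constant rates, $K''(c)$ has the sign of $m+(\alpha-\beta)/\lambda-c$. So there is at most one affine piece, and it has the form $[0,v_c]$. If $0<v_c<m$, then $v_c$ is the point of contact of the tangent from the origin, that is, $K(v_c)=v_cK'(v_c)$. With $\Lambda=\alpha+\beta+\lambda m$, this reads
\[
-\frac{\lambda^2}\beta v_c^2+\frac{\lambda\Lambda}\beta v_c+\Lambda\bigl(e^{-\lambda v_c/\beta}-1\bigr)=0,
\]
which is the equation for the critical velocity in \cite[Theorem 6.1]{BCT}. The Euler--Lagrange curve becomes too steep only at the inflection point of $K$. The tangent from the origin touches $K$ at a higher speed, which is why full braking begins early and abruptly.

\section{Discussion}

The five motions found in \cite{BCT} account for every optimal approach, whatever the waiting time and however the rates depend on speed. The sudden onset of full braking is not tied to memorylessness or to constant rates. The short list of orders, on the other hand, does depend on the sign condition. In the renewal case it is replaced by formula \eqref{eq:formula}, which needs one minimisation in one variable on each slice and one monotone equation for $p$.

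We do not have an explicit formula for general non-monotone densities. There the car may need to accelerate again, and the two constraints in \eqref{eq:mono} interact. We also do not know how far Assumption~\ref{ass:rates} can be weakened. The energy problem with $v_0<m$ and the problem with bounded jerk remain open.

\end{document}
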